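# Sharp Convergence Rates for Smoothed Coordinate Descent in MAP Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate minimization on the entropy-smoothed dual is a simple, globally convergent way to solve the linear programming (LP) relaxation of MAP inference. For smoothing parameter $\tau$ and accuracy $\epsilon$, Meshi, Jaakkola and Globerson bounded its iteration count by $O(\tau/\epsilon)$ in the dual and $O(\tau^2/\epsilon^2)$ in the primal. We show that on every factor graph the same algorithms need only $O(\tau+\frac1{\tau\epsilon})$ and $O(\tau+\frac1\epsilon)$ iterations, under greedy, stochastic and cyclic schedules. They therefore solve the non-smoothed LP in $O(1/\epsilon)$ iterations without acceleration. Explicit examples attain these rates. The constants involve the smallest nonzero coordinate of a vertex of the local polytope. They are polynomial for trees and for all binary pairwise models, and we prove that they cannot be polynomial in general.

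## 1 Introduction

Predicting with a graphical model usually means finding its highest-scoring assignment. This maximum a posteriori (MAP) problem is NP-hard, and it is commonly relaxed to an LP over locally consistent marginals. Adding an entropy term with weight $1/\tau$ makes the dual of this LP differentiable. Block coordinate minimization then becomes a message passing algorithm with closed form updates that converges to the global optimum.

Meshi, Jaakkola and Globerson (2012, 2014) gave convergence rates for these algorithms. We refer to their 2014 chapter as MJG. For greedy and stochastic schedules they obtain dual accuracy $\epsilon$ in $O(\tau/\epsilon)$ iterations (Theorems 1.2 and 1.3). They obtain primal accuracy $\epsilon$ in $O(\tau^2/\epsilon^2)$ iterations, for $\epsilon$ in a restricted range (Theorem 1.8). Solving the original LP calls for $\tau$ of order $1/\epsilon$, which gives $O(1/\epsilon^2)$ in the dual and $O(1/\epsilon^4)$ in the primal.

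For pairwise models, Lee et al. (2020a) bounded the inconsistency of the iterates under cyclic and greedy schedules. Lee et al. (2020b) improved the primal LP bound to $O(1/\epsilon^3)$, and to $O(1/\epsilon^2)$ for an accelerated variant. Bounds of order $1/\epsilon^2$ are also known for the related Sinkhorn algorithm (Dvurechensky et al., 2018) and for graph-structured transport (Fan et al., 2024). Peyré (2026) gives conditions for an $O(\tau/\epsilon)$ dual rate in general two-block entropic LPs. In all these analyses, a cost for large $\tau$ multiplies a cost for small $\epsilon$.

The closest results to ours concern the Sinkhorn algorithm. In our notation, Wang (2026a) shows that $O(\tau)$ iterations give dual gap $\tilde O(1/\tau)$ and marginal error $\tilde O(1/\sqrt\tau)$, with constants depending on the instance. Wang (2026b) proves marginal error $O(\tau/t)$ after $t$ iterations, even with infinite costs. That proof uses a local bound on relative entropy by marginal error, with a constant that grows with $\tau$.

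Here we show that the costs of large $\tau$ and small $\epsilon$ add. After $O(\tau)$ iterations, a further $O(1/\eta)$ iterations bring the inconsistency of the marginals below $\eta$, however large $\tau$ is. This gives the rates in the abstract for arbitrary factor graphs, with no assumption that the LP is tight or has a unique solution.

The main step is a global inequality between the dual gap and the gradient, with constants independent of both $\tau$ and the scores (Theorem 4). Its proof decomposes a nearby feasible point into vertices and discards some of them. Vertex decompositions were used to study entropic penalties by Weed (2018). Our geometric constant is a version of the vertex-facet distance of Beck and Shtern (2017) and the facet gap of Bürgisser et al. (2020).

## 2 MAP and LP Relaxations

There are $n$ variables, each with between $2$ and $d$ labels, and a family $C$ of factors, each involving between $1$ and $r$ variables. Different factors may have the same scope. Each variable belongs to between $1$ and $N_{\max}$ factors. The index $\alpha$ ranges over all $M=n+|C|$ variables and factors. Each $\alpha$ has a configuration set $X_\alpha$ and a score $\theta_\alpha:X_\alpha\to\mathbb R$. The MAP problem is to maximize $\sum_\alpha\theta_\alpha(x_\alpha)$.

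Let $\mu=(\mu_\alpha)$ be a collection of distributions, and write $\mu_c(x_i)$ for the marginal of $\mu_c$ on variable $i$. The local polytope $\mathcal M_L$ consists of the collections with $\mu_c(x_i)=\mu_i(x_i)$ for all $c$, $i\in c$ and $x_i$. The LP relaxation is
$$P^*=\max_{\mu\in\mathcal M_L}\mu\cdot\theta .$$
Our bounds use the quantities
$$W=\sum_\alpha(\max\theta_\alpha-\min\theta_\alpha),\qquad H_{\max}=\sum_\alpha\log|X_\alpha|,$$
$$\beta=\text{the smallest nonzero coordinate of any vertex of }\mathcal M_L .$$
The number $\beta\in(0,1]$ depends only on the factor graph and the label sets.

### 2.1 The Smoothed LP and Its Dual

The smoothed primal objective is $P_\tau(\mu)=\mu\cdot\theta+\frac1\tau\sum_\alpha H(\mu_\alpha)$, where $H$ is entropy. It exceeds $\mu\cdot\theta$ by an amount in $[0,H_{\max}/\tau]$. The dual has $N$ variables $\delta_{ci}(x_i)$, one for each $c$, $i\in c$ and $x_i$. Set
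$$\theta^\delta_c(x_c)=\theta_c(x_c)-\sum_{i\in c}\delta_{ci}(x_i),\qquad \theta^\delta_i(x_i)=\theta_i(x_i)+\sum_{c\ni i}\delta_{ci}(x_i).$$
The dual objective and the associated beliefs $\mu(\delta)$ are
$$F(\delta)=\frac1\tau\sum_\alpha\log\sum_{x_\alpha}e^{\tau\theta_\alpha^\delta(x_\alpha)},\qquad \mu_\alpha(x_\alpha;\delta)\propto e^{\tau\theta^\delta_\alpha(x_\alpha)} .$$
The gradient block $\nabla_{ci}F(\delta)$ has entries $\mu_i(x_i;\delta)-\mu_c(x_i;\delta)$.

Adding a constant to $\delta_{ci}(\cdot)$ changes neither $F$ nor the beliefs. Call $\delta$ *normalized* if $\min_{x_i}\delta_{ci}(x_i)=0$ for all $c,i$. Put
$$D=W+H_{\max}/\tau,\qquad B=2dD .$$
The following is a variant of Lemma 1.9 of MJG.

**Lemma 1.** *The function $F$ attains its minimum $F^*$. If $\delta$ is normalized and $F(\delta)\le F(0)$, then $\|\delta\|_1\le dD$. For every $\delta$ with $F(\delta)\le F(0)$,*
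$$F(\delta)-F^*\le B\|\nabla F(\delta)\|_\infty .\tag{1}$$

*Proof.* Let $\delta$ be normalized. The term of $F$ for factor $c$ is at least $\min\theta_c$, since some $x_c$ makes all its messages zero. The term for variable $i$ is at least the average of $\theta_i^\delta$, hence at least $\min\theta_i+\frac1d\sum_{c\ni i}\|\delta_{ci}\|_1$. Thus $F(\delta)\ge\sum_\alpha\min\theta_\alpha+\|\delta\|_1/d$. Also $F(0)\le\sum_\alpha\max\theta_\alpha+H_{\max}/\tau$.

This proves the norm bound, and compactness gives a normalized minimizer $\delta^*$. Convexity gives $F(\delta)-F^*\le\nabla F(\delta)\cdot(\delta-\delta^*)$, and (1) follows. □

Write $\mathrm{KL}(\nu\|\mu)=\sum_\alpha\mathrm{KL}(\nu_\alpha\|\mu_\alpha)$. Substituting the definition of the beliefs shows that every collection $\nu$, feasible or not, satisfies
$$\frac1\tau\mathrm{KL}(\nu\|\mu(\delta))=F(\delta)-P_\tau(\nu)-\sum_{c,i,x_i}\delta_{ci}(x_i)\big(\nu_i(x_i)-\nu_c(x_i)\big).\tag{2}$$
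The last sum vanishes on $\mathcal M_L$. The point $\mu^*=\mu(\delta^*)$ is feasible because $\nabla F(\delta^*)=0$. Hence it maximizes $P_\tau$ over $\mathcal M_L$, with value $F^*$, and
$$\tau(F(\delta)-F^*)=\mathrm{KL}(\mu^*\|\mu(\delta))=\min_{\nu\in\mathcal M_L}\mathrm{KL}(\nu\|\mu(\delta)).\tag{3}$$

### 2.2 From Beliefs to a Feasible Point

Both the dual and the primal analysis need a feasible point near $\mu(\delta)$. We use a standard coupling, similar in purpose to Algorithm 1.1 of MJG and to the rounding of Altschuler et al. (2017).

> **Algorithm 1** (the feasible point $\tilde\mu(\delta)$). Let $\mu=\mu(\delta)$.
>
> 1. Set $\tilde\mu_i=\mu_i$ for every variable.
> 2. For each $c$ and $i\in c$, define a random relabeling. It keeps $x_i$ with probability $\min\{1,\mu_i(x_i)/\mu_c(x_i)\}$. Otherwise it draws $x_i'$ with probability proportional to $(\mu_i(x_i')-\mu_c(x_i'))_+$.
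> 3. Let $\tilde\mu_c$ be the distribution obtained by drawing $x_c\sim\mu_c$ and relabeling its coordinates independently.

Each relabeling matrix is diagonal plus rank one, so $\tilde\mu_c$ can be computed exactly in $O(|c||X_c|)$ operations.

**Lemma 2.** *We have $\tilde\mu\in\mathcal M_L$ and $\|\tilde\mu_c-\mu_c\|_1\le\sum_{i\in c}\|\nabla_{ci}F(\delta)\|_1$. In particular, $\|\tilde\mu-\mu\|_1\le\|\nabla F(\delta)\|_1$.*

*Proof.* The relabeled coordinate $i$ has distribution $\mu_i$. It differs from the original coordinate with probability $\frac12\|\nabla_{ci}F(\delta)\|_1$. A union bound over $i\in c$ bounds the total variation distance $\frac12\|\tilde\mu_c-\mu_c\|_1$. □

## 3 Coordinate Minimization Algorithms

We consider the two updates analyzed by MJG. The *max-sum diffusion* (MSD) update minimizes $F$ over $\delta_{ci}(\cdot)$ for one pair $(c,i)$. The *star* update minimizes over $\delta_{ci}(\cdot)$ for all $c\ni i$ together. Either update replaces $\mu_i$, and the marginals $\mu_c(x_i)$ of the factors in the block, by their normalized geometric mean. The conditionals $\mu_c(\cdot\mid x_i)$ and all other beliefs are unchanged.

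Let $\mathcal S$ be the set of blocks. Each schedule has an associated constant $K$.

| Schedule | One iteration updates | $K$ |
|---|---|---|
| Greedy | a block containing a gradient entry of largest magnitude | $1$ |
| Stochastic | a uniformly random block | $\lvert\mathcal S\rvert$ |
| Cyclic | every block once, in any order | $(N_{\max}+r)/2$ |

We start from any $\delta^0$ with $F(\delta^0)\le F(0)$, and write $\Delta_t=F(\delta^t)-F^*$. This sequence is non-increasing.

**Lemma 3.** *If $\delta'$ results from $\delta$ by one block update, then*
$$\tau(F(\delta)-F(\delta'))=\mathrm{KL}(\mu(\delta')\|\mu(\delta)).\tag{4}$$
*For both updates and all three schedules,*
$$\mathbb E[\Delta_t-\Delta_{t+1}\mid\delta^0,\dots,\delta^t]\ge\frac{\|\nabla F(\delta^t)\|_\infty^2}{K\tau}.\tag{5}$$

*Proof.* Apply (2) with $\nu=\mu(\delta')$ at both $\delta$ and $\delta'$, and subtract. The term $(\delta-\delta')\cdot\nabla F(\delta')$ vanishes because the gradient is zero on the updated block. This gives (4).

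Let $v_\alpha$ be the total variation distance by which the update moves $\mu_\alpha$. By Pinsker's inequality, (4) is at least $2\sum_\alpha v_\alpha^2$. A gradient entry $(c,i,x_i)$ in the block is zero after the update, so its magnitude beforehand is at most $v_i+v_c$. Its square is therefore at most $\tau(F(\delta)-F(\delta'))$. This proves the greedy case. The stochastic schedule selects the greedy block with probability $1/|\mathcal S|$.

In a cyclic pass, every gradient entry $(c,i,x_i)$ vanishes at some point. Its initial magnitude is thus at most the sum of $v_i$ and $v_c$ over the pass. At most $N_{\max}+r$ of these terms are nonzero, and Cauchy–Schwarz gives (5). □

## 4 Dual Convergence Rate Analysis

Inequalities (1) and (5) give the $O(\tau/\epsilon)$ rate of MJG. When the gap is of order $1/\tau$, inequality (1) only guarantees a gradient of order $1/\tau$. We now show that the gradient is still bounded below by a constant at that point.

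### 4.1 A Gradient Inequality

Set $m=M+1$ and $\kappa=2N/\beta$.

**Theorem 4.** *For all $\theta$, $\tau>0$ and $\delta$, the scaled gap $g=\tau(F(\delta)-F^*)$ satisfies*
$$\|\nabla F(\delta)\|_1\ge\frac{\beta g}{g+m}.$$
*Consequently,*
$$\|\nabla F(\delta)\|_\infty\ge\frac1\kappa\min\Big\{1,\frac gm\Big\}.\tag{6}$$

*Proof.* Let $\rho=\|\nabla F(\delta)\|_1/\beta$. We must show $\rho\ge g/(g+m)$, so we may assume $\rho<1$. By (3), it suffices to construct a feasible point with small divergence from $\mu=\mu(\delta)$.

Let $\tilde\mu=\tilde\mu(\delta)$, and index coordinates by $j=(\alpha,x_\alpha)$. Both $\mu$ and $\tilde\mu$ have total mass $M$, so Lemma 2 gives
$$\sum_j(\tilde\mu_j-\mu_j)_+\le\beta\rho/2.\tag{7}$$
Let $Z=\{j:\tilde\mu_j>2\mu_j\}$. On $Z$ we have $\tilde\mu_j\le2(\tilde\mu_j-\mu_j)$, and therefore $\sum_{j\in Z}\tilde\mu_j\le\beta\rho$.

Write $\tilde\mu$ as a convex combination of vertices of $\mathcal M_L$. A vertex that is nonzero somewhere on $Z$ has mass at least $\beta$ on $Z$. Such vertices therefore have total weight at most $\rho$. Discard them and renormalize the remaining weights. The result is a point $\nu\in\mathcal M_L$ with
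$$\nu_j=0\ \text{ for }j\in Z,\qquad \nu_j\le\frac{\tilde\mu_j}{1-\rho}\le\frac{2\mu_j}{1-\rho}\ \text{ for }j\notin Z .$$
Summing over the support of $\nu$ and using $\log a\le a-1$, we get
$$\begin{aligned}
g\le\mathrm{KL}(\nu\|\mu)&=\sum_j\nu_j\log\frac{\nu_j}{\tilde\mu_j}+\sum_j\nu_j\log\frac{\tilde\mu_j}{\mu_j}\\
&\le M\log\frac1{1-\rho}+\sum_j\frac{\nu_j}{\mu_j}(\tilde\mu_j-\mu_j)_+\\
&\le\frac{M\rho}{1-\rho}+\frac{\beta\rho}{1-\rho}\ \le\ \frac{m\rho}{1-\rho},
\end{aligned}$$
where the last line uses (7) and $\beta\le1$. Rearranging gives $\rho\ge g/(g+m)$.

Finally, (6) follows from $\|\nabla F\|_1\le N\|\nabla F\|_\infty$ and $g/(g+m)\ge\frac12\min\{1,g/m\}$. □

### 4.2 Rates for the Gradient and the Dual Gap

The results below hold for both updates and all three schedules. Expectations are needed only for the stochastic schedule.

**Theorem 5.** *For $\eta>0$, let $T_\eta$ be the first $t$ with $\|\nabla F(\delta^t)\|_\infty<\eta$. Then*
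$$\mathbb E\,T_\eta\le2K\min\Big\{\frac{\tau B}\eta,\ \kappa\tau B+\frac{\kappa m}\eta\Big\}.$$

*Proof.* We use an integral potential, as in Karp et al. (1988). Define
$$\psi(x)=\max\Big\{\eta,\ \frac xB,\ \frac1\kappa\min\Big\{1,\frac{\tau x}m\Big\}\Big\},\qquad V(x)=\int_0^x\frac{dy}{\psi(y)^2}.$$
For $t<T_\eta$, inequalities (1) and (6) give $\|\nabla F(\delta^t)\|_\infty\ge\psi(\Delta_t)$. Since $\psi$ is non-decreasing,
$$V(\Delta_t)-V(\Delta_{t+1})\ge\frac{\Delta_t-\Delta_{t+1}}{\psi(\Delta_t)^2}\ge0 .$$
By (5), the conditional expectation of this decrease is at least $1/(K\tau)$ on the event $t<T_\eta$. Summing over $t$ yields
$$\mathbb E\,T_\eta=\sum_{t\ge0}\Pr(T_\eta>t)\le K\tau V(\infty).$$

To bound $V(\infty)$ we use the identity $\int_0^\infty\max\{a,x/R\}^{-2}dx=2R/a$. Taking $(a,R)=(\eta,B)$ gives the first bound. For the second, split the integral at $m/\tau$. Above this point take $(a,R)=(1/\kappa,B)$, and below it take $(a,R)=(\eta,\kappa m/\tau)$. Then $V(\infty)\le2\kappa B+2\kappa m/(\tau\eta)$. □

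**Theorem 6 (dual rate).** *For $\epsilon>0$, let $T$ be the first $t$ with $\Delta_t\le\epsilon$. Then $\Delta_t\le\epsilon$ for all $t\ge T$, and*
$$\mathbb E\,T\le2K\min\Big\{\frac{\tau B^2}\epsilon,\ \kappa\tau B+\frac{\kappa^2m^2}{\tau\epsilon}\Big\}.$$

*Proof.* By (1), $T\le T_\eta$ for $\eta=\epsilon/B$, which gives the first bound. By (6), $T\le T_\eta$ also for $\eta=\frac1\kappa\min\{1,\tau\epsilon/m\}$. For this $\eta$, apply the first bound of Theorem 5 if $\tau\epsilon\ge m$, and the second otherwise. □

These bounds apply afresh from any iterate. By Markov's inequality, a stochastic run therefore exceeds $2j$ times the bound (rounded up) with probability at most $2^{-j}$.

### 4.3 The Constant $\beta$

For pairwise models on a simple graph with binary variables, every vertex of $\mathcal M_L$ has coordinates in $\{0,\frac12,1\}$ (Padberg, 1989). Thus $\beta\ge\frac12$, whatever the graph. For general models, $\beta$ is controlled by the number of independent cycles.

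**Proposition 7.** *Suppose that deleting $\ell$ edges turns the factor graph into a forest. Then $\beta\ge q^{-q/2}$, where $q=1+\ell(d-1)$. In particular, $\beta=1$ for trees.*

*Proof.* Drop the consistency constraints of the deleted edges. Consistent marginals on a forest extend to a joint distribution, so the resulting polytope has $0/1$ vertices. Write its points as convex combinations of these vertices, with weights $\lambda$.

Normalization of $\lambda$ and the dropped constraints form at most $q$ equations with coefficients in $\{0,\pm1\}$ and integer right-hand sides. Every vertex of $\mathcal M_L$ is the image of a basic feasible solution $\lambda$. By Cramer's rule and Hadamard's inequality, each nonzero entry of such a solution is at least $q^{-q/2}$. Each coordinate of the vertex is a sum of entries of $\lambda$. □

## 5 Primal Convergence

We next convert small gradients into small duality gaps. The duality gap $F(\delta)-P_\tau(\tilde\mu(\delta))$ is computable, and it bounds both the primal and the dual error.

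### 5.1 Primal Convergence Rate

The next lemma plays the role of Theorem 1.6 of MJG, but holds at every accuracy.

**Lemma 8.** *If $F(\delta)\le F(0)$, then $F(\delta)-P_\tau(\tilde\mu(\delta))\le rdB\,\|\nabla F(\delta)\|_\infty$.*

*Proof.* By (2), the gap equals $\frac1\tau\sum_c\mathrm{KL}(\tilde\mu_c\|\mu_c)$. For $0<b<a\le1$,
$$a\log\frac ab=(a-b)\log\frac ab+b\log\frac ab\le(a-b)\Big(\log\frac1b+1\Big),$$
and terms with $a\le b$ are nonpositive. Taking $\delta$ normalized, we also have
$$\log\frac1{\mu_c(x_c)}\le\log|X_c|+\tau(\max\theta_c-\min\theta_c)+\tau\sum_{i\in c}\|\delta_{ci}\|_1 .$$
Lemma 2 gives $\sum_{x_c}(\tilde\mu_c(x_c)-\mu_c(x_c))_+\le\frac{rd}2\|\nabla F\|_\infty$. Summing over $c$, the gap is at most
$$\frac{rd}2\|\nabla F\|_\infty\Big(\frac{|C|+H_{\max}}\tau+W+\|\delta\|_1\Big).$$
Since $|C|\le2H_{\max}$, Lemma 1 bounds the bracket by $(3+d)D\le2B$. □

**Theorem 9 (primal rate).** *For $\epsilon>0$, stop at the first iteration $T$ with $\|\nabla F(\delta^T)\|_\infty<\epsilon/(rdB)$. Then $F(\delta^T)-P_\tau(\tilde\mu(\delta^T))\le\epsilon$, and*
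$$\mathbb E\,T\le2KB\min\Big\{\frac{rd\tau B}\epsilon,\ \kappa\Big(\tau+\frac{rdm}\epsilon\Big)\Big\}.$$

*Proof.* Combine Lemma 8 with Theorem 5 for $\eta=\epsilon/(rdB)$. □

**Corollary 10 (non-smoothed LP).** *Let $0<\epsilon\le W$ and $\tau=2H_{\max}/\epsilon$, and stop as in Theorem 9 with accuracy $\epsilon/2$. Then*
$$\tilde\mu(\delta^T)\cdot\theta\le P^*\le F(\delta^T)\le\tilde\mu(\delta^T)\cdot\theta+\epsilon,$$
*and*
$$\mathbb E\,T\le\frac{12KdW}\epsilon\min\Big\{\frac{6rd^2H_{\max}W}\epsilon,\ \kappa(H_{\max}+rdm)\Big\}.$$

*Proof.* The entropy term lies in $[0,\epsilon/2]$, which gives the chain of inequalities. For the bound on $T$, substitute $B\le3dW$ in Theorem 9. □

There is also a guarantee that needs no stopping test. A greedy step cannot gain more than $\Delta_t$, so Lemma 3 gives $\|\nabla F(\delta^t)\|_\infty^2\le\tau\Delta_t$. Hence the duality gap stays at most $\epsilon$ once $\Delta_t\le\epsilon^2/(\tau(rdB)^2)$. By Theorem 6, this takes at most $2K\big(\kappa\tau B+(\kappa mrdB/\epsilon)^2\big)$ iterations in expectation.

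### 5.2 Comparing the Rates

For a fixed graph, bounded $W$ and $\tau\ge1$, the orders of the iteration bounds are as follows.

| | Smoothed dual | Smoothed primal | Primal LP |
|---|---|---|---|
| MJG | $\tau/\epsilon$ | $\tau^2/\epsilon^2$ | $1/\epsilon^4$ |
| Lee et al. (2020b) | | | $1/\epsilon^3$ |
| Lee et al. (2020b), accelerated | | | $1/\epsilon^2$ |
| This paper | $\tau+1/(\tau\epsilon)$ | $\tau+1/\epsilon$ | $1/\epsilon$ |

In each of our minima, the first term does not involve $\beta$. In Theorem 6 it is the bound of MJG, and in Theorems 5 and 9 it is the analogue of the Sinkhorn bound of Dvurechensky et al. (2018). The second terms are the main contribution.

To see the dependence on model size, suppose that $r$, $d$ and $\|\theta\|_\infty$ are bounded. Corollary 10 then gives
$$O\Big(\frac{KM^3}\epsilon\min\Big\{\frac1\epsilon,\frac1\beta\Big\}\Big)$$
iterations, where $K=O(M)$ for the stochastic schedule. The bounds of Lee et al. (2020b), which are for expected error $\epsilon$, are $O(M^5/\epsilon^3)$ without acceleration and $O(M^{9/2}/\epsilon^2)$ with it. For $\epsilon\le1$ our bound is smaller than both, even when $\beta$ is tiny.

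## 6 Lower Bounds

Both terms in the new rates are necessary, already for two fixed models.

**Proposition 11.** *There are two models, each with two variables and scores in $\{0,-1\}$, such that every sequence of star updates from $\delta^0=0$ satisfies the following. Here $t$ counts single updates and $\tau\ge60$.*

*(a) In the first model, $F(\delta^t)-P^*\ge\frac12$ and $\Delta_t\ge\frac14$ for $t\le\tau/5$.*

*(b) In the second model, for $1\le t\le e^{\tau/4-1}-2$,*
$$\Delta_t\ge\frac1{\tau(2t+4)},\qquad F^*-P_\tau(\tilde\mu(\delta^t))\ge\frac1{2t+4}.$$

*Proof.* Given a function $f$ on $\mathbb Z_p\times\mathbb Z_q$, take variables $X\in\mathbb Z_p$ and $Y\in\mathbb Z_q$ with zero unary scores. For each $(a,b)\in\mathbb Z_p\times\mathbb Z_q$, include a factor with score $f(x-a,y-b)$.

Initially the variable beliefs are uniform, and the factor beliefs are the translates of one distribution $\pi\propto e^{\tau f}$. The geometric mean of all translates of a marginal is constant. A star update therefore preserves this form, and it rescales the rows or columns of $\pi$ so that the corresponding marginal becomes uniform.

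(a) Take $p=2$ and $q=3$. Let $f(x,y)=0$ if $x=\mathbf 1[y=0]$, and $f(x,y)=-1$ otherwise. Initially one marginal of $\pi$ is uniform and the other is within a factor $3/2$ of uniform. An update either does nothing or makes the other marginal uniform, multiplying each entry of $\pi$ by a number in $[2/3,3/2]$. So the property persists. By (4), each update lowers $F$ by at most $6\log(3/2)/\tau\le2.5/\tau$.

For any feasible $\nu$, factor $(a,b)$ has expected score at most $\nu_Y(b)-\nu_X(a+1)$. Summing over the six factors gives $P^*\le2-3=-1$. The claims follow from $F(0)\ge0$ and $F^*\le P^*+7\log6/\tau\le P^*+\frac14$.

(b) Take $p=q=2$, with $f(1,0)=-1$ and $f=0$ elsewhere. This is a positive version of the classical slow instances of matrix scaling (see Soules, 1991). Write $z=\pi(0,1)$, $w=\pi(1,0)$ and $u=z-w$. Row and column scaling preserves the relation
$$zw=e^{-\tau}\pi(0,0)\pi(1,1)\le e^{-\tau}/4 .$$
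The primal optimum is unique, so it also consists of translates of one distribution $\pi^*$, with uniform marginals. Hence $z^*=w^*\le e^{-\tau/2}/2$.

The first update gives $z=\frac14$. From then on one marginal is uniform, and updating the other replaces $z$ by $z/(1+2u)$. Thus $1/z$ grows by at most $2$ per update. At time $t$, both $z$ and $z/(1+2u)$ are therefore at least $\zeta=1/(2t+4)$. The range of $t$ gives $\zeta\ge e^{\tau/4+1}\cdot e^{-\tau/2}/2$. In particular $z\ge4z^*$ and $u\ge0$.

By (3) and the inequality $\mathrm{KL}(\pi^*\|\pi)\ge\sum(\sqrt{\pi^*}-\sqrt\pi)^2$,
$$\tau\Delta_t=4\,\mathrm{KL}(\pi^*\|\pi)\ge4(\sqrt z-\sqrt{z^*})^2\ge z\ge\zeta .$$
Whichever marginal is uniform, Algorithm 1 turns $\pi$ into a distribution $\tilde\pi$ whose $(1,0)$ entry is
$$\tilde w=w+\Big(\frac12-w\Big)\frac u{\frac12+u}=\frac z{1+2u}\ge\zeta .$$
Write the divergence as a sum of nonnegative terms $a\log(a/b)-a+b$, and keep only this entry. By (2) at $\delta^*$,
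$$\tau\big(F^*-P_\tau(\tilde\mu)\big)=4\,\mathrm{KL}(\tilde\pi\|\pi^*)\ge4\tilde w\Big(\log\frac{\tilde w}{w^*}-1\Big)\ge\tau\zeta .\qquad\square$$

Thus, for star updates, the orders $\tau+\frac1{\tau\epsilon}$ for the dual gap and $\tau+\frac1\epsilon$ for the duality gap are optimal whenever $\epsilon<\frac14$ is not exponentially small in $\tau$. Part (a) also shows that the order $1/\epsilon$ in Corollary 10 is optimal.

The next result, proved in the Appendix, shows that $1/\beta$ cannot be replaced by a polynomial in the model size.

**Proposition 12.** *Let $k\ge3$ and $\epsilon=2^{-k-3}$. There is a model with binary variables, $r=4$, $M=4k+2$ and $\|\theta\|_\infty\le1$ with the following property. For $\tau=2H_{\max}/\epsilon$, every sequence of $t\le(64\epsilon)^{-2}$ MSD or star updates from $\delta^0=0$ leaves $P^*-\tilde\mu(\delta^t)\cdot\theta\ge2\epsilon$.*

## 7 Discussion

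Our analysis divides smoothed coordinate minimization into two phases. While the dual gap exceeds $m/\tau$, the gradient stays above $1/\kappa$ and the objective falls at a steady rate. Afterwards the scaled gap $\tau\Delta_t$ decays at least as fast as $1/t$, with a constant that depends only on the graph and the schedule.

MJG contrast their $O(1/\epsilon^2)$ dual rate for the LP with the $O(1/\epsilon)$ rate of accelerated gradient methods (Jojic et al., 2010; Savchynskyy et al., 2011), while finding coordinate minimization faster in experiments. Corollary 10 shows that on any fixed graph there is no gap between these exponents. For the smoothed dual, our bound is even of smaller order than the accelerated bound $O(\sqrt{\tau/\epsilon})$ when $\tau^{-3}\ll\epsilon\ll\tau^{-1}$.

Accelerated methods keep the advantage that their constants are polynomial on all graphs. Proposition 12 shows that plain coordinate minimization cannot match this. We have not determined the best dependence on $\beta$, or whether Proposition 11 extends to MSD updates.

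## Appendix: Proof of Proposition 12

The model performs repeated halving, in the spirit of the arithmetic constructions of Průša and Werner (2015). Its variables are $U,Y_1,Z_1,\dots,Y_k,Z_k$, and $Y_0$ denotes the constant $1$. For each $j$ there is an equality factor for the relation $Y_j=Z_j$ and a sum factor for the relation $Y_j+Z_j=Y_{j-1}+U$. A final factor $c^*$ represents $Y_k=U$.

Define a collection of distributions $\sigma$ as follows.

- The variable $U$ equals $1$ with probability $\frac12$. Each of $Y_j,Z_j$ equals $1$ with probability $\frac12+2^{-j-1}$.
- The $j$th equality factor has the distribution on $\{00,11\}$ with these marginals.
- In the $j$th sum factor, $Y_{j-1}$ and $U$ are independent with these marginals, and $(Y_j,Z_j)$ is a uniformly random ordering of $(Y_{j-1},U)$.
- The factor $c^*$ is uniform on $\{00,11\}$.

The only inconsistency is between $c^*$ and $Y_k$, and it has size $s=2^{-k-1}$. Set $\theta_\alpha=\frac1\tau\log\sigma_\alpha$ on the support of $\sigma_\alpha$, and $\theta_\alpha=-1$ elsewhere. Nonzero entries of $\sigma$ are at least $\frac1{16}$, and $\tau\ge64M$. Hence
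$$-1\le\theta\le0,\qquad P_\tau(\sigma)=0,\qquad\tau F(0)\le16Me^{-\tau}\le\tfrac1{64}.$$

**The beliefs stay near $\sigma$.** Define
$$\Phi_t=\mathrm{KL}(\sigma\|\mu(\delta^t)),\qquad p_t=\tau(F(0)-F(\delta^t)),\qquad h_t=\tau\big(\delta^t_{c^*Y_k}(1)-\delta^t_{c^*Y_k}(0)\big).$$
By (2), $\Phi_t=\tau F(0)-p_t-sh_t$. We show by induction that $\Phi_t\le\frac1{32}$ for $t\le4^{k-3}=(64\epsilon)^{-2}$. This holds at $t=0$.

Suppose it holds at all times before $t$. By Pinsker's inequality, every belief at those times is within total variation $\frac18$ of the corresponding $\sigma_\alpha$. All beliefs for the event $Y_k=1$ then lie in $[\frac14,\frac34]$, and so do their normalized geometric means.

An update changes $h$ only if its block contains $(c^*,Y_k)$. In that case, the change in $h$ equals in magnitude the change in the log-odds of $Y_k$ under $\mu_{c^*}$. The log-odds function is $\frac{16}3$-Lipschitz on $[\frac14,\frac34]$. By (4) and Pinsker's inequality, for every $l<t$,
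$$(h_{l+1}-h_l)^2\le\tfrac12\big(\tfrac{16}3\big)^2(p_{l+1}-p_l)\le16(p_{l+1}-p_l).$$
Cauchy–Schwarz gives $h_t^2\le16tp_t$. Therefore
$$\Phi_t\le\tfrac1{64}-p_t+4s\sqrt{tp_t}\le\tfrac1{64}+4s^2t\le\tfrac1{32},$$
which completes the induction. In particular, $u=\tilde\mu_U(1)=\mu_U(1)\le\frac58$.

**Such feasible points are suboptimal.** Let $y_j=\tilde\mu_{Y_j}(1)$, with $y_0=1$. Let $v_j$, $v_j'$ and $v^*$ be the probabilities under $\tilde\mu$ that the $j$th equality factor, the $j$th sum factor and $c^*$ violate their relations. Feasibility gives $2y_j+v_j\ge y_{j-1}+u-2v_j'$, so
$$y_j-u\ge\tfrac12(y_{j-1}-u)-v_j-v_j' .$$
Iterating and using $v^*\ge y_k-u$, we obtain
$$v^*+\sum_j(v_j+v_j')\ge2^{-k}(1-u)\ge3\epsilon .$$
Violating configurations have score $-1$ and all scores are nonpositive, so $\tilde\mu\cdot\theta\le-3\epsilon$. The all-ones assignment has probability at least $\frac14$ under every $\sigma_\alpha$. Hence $P^*\ge-M\log4/\tau\ge-2H_{\max}/\tau=-\epsilon$, and the claim follows. □
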